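# A sharp threshold for coupling $r$-set line graphs with ordinary sparse random hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $2\le r<k$ and $\lambda>0$, and let $H_n$ be the random $k$-uniform hypergraph on $n$ vertices in which every $r$-set has expected degree $\lambda$. Its $r$-set line graph has the same local weak limit as the $1$-set line graph of an ordinary random $\binom kr$-uniform hypergraph with $N=\binom nr$ vertices and expected degree $\lambda$. We ask whether these are, up to $o(N)$ edges, the same random graph.

We prove that they can be coupled to be isomorphic after $o(N)$ edits if and only if
$$\lambda\left(\binom{k-1}{r-1}-1\right)\le 1 .$$
This range extends strictly beyond the birth of the giant component. Outside it, the two graphs are separated in the local-global sense. For every $\lambda$ we determine, within a factor $r$, the asymptotic density of incidences that an optimal coupling must change. It grows cubically above the threshold, with an explicit leading constant. For $r=2$, which includes the two-dimensional Linial–Meshulam complex, we show that it converges for every $\lambda$ and identify the limit through a maximum matching problem.

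*Keywords:* random hypergraphs; Linial–Meshulam complex; edit distance; local-global convergence; entropy method.

## 1. Introduction

Local weak convergence describes a sparse graph through the neighbourhood of a typical vertex. It determines the limiting spectral distribution, but very different graphs can share a limit. Bollobás and Riordan [4] studied finer comparisons between sparse random models. One uses the statistics of coloured neighbourhoods, and was developed into local-global convergence by Hatami, Lovász and Szegedy [8]. A stronger one asks for a coupling under which the two graphs become isomorphic after a negligible proportion of edits.

The $r$-set line graph $G_r(H)$ of a $k$-uniform hypergraph joins two $r$-sets when a hyperedge contains both. Adhikari and Parui [2] showed that, for sparse random $H$, its local weak limit is the $(\binom kr-1)$-block Galton–Watson measure. The case $r=k-1$ is that of the Linial–Meshulam complex [1, 11].

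A notable feature of the result of [2] is that $k$ and $r$ enter the limit only through $K=\binom kr$. The parameters $(k,r)$ therefore give the same limit as $(K,1)$, that is, as an ordinary random $K$-uniform hypergraph on $N=\binom nr$ vertices. Yet for $r\ge2$ only a vanishing proportion of all $K$-tuples of $r$-sets come from a $k$-set. Is the agreement only local, or are the two random graphs essentially the same?

To our knowledge this question has not been considered. Linial and Peled [11] noted the common local limit for $r=k-1$. They also observed that the collapsibility and homology thresholds of the complex coincide with the corresponding thresholds of random hypergraphs. The giant component of $G_r(H)$ appears at expected degree $\lambda=1/(K-1)$ [6], and below this value one can simply match small components. In general, a common local limit yields a common forest that almost spans each component [15]. Such arguments do not reach the cycles of a giant component. Indeed, two independent supercritical Erdős–Rényi graphs are at linear edit distance from each other [4, Theorem 2.4].

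We show that the answer changes at a later threshold, the point at which the *links of single vertices* percolate. Up to and including this point the two models can be coupled with $o(N)$ edits, giant components included. Beyond it they cannot (Theorem 3.1). The cost of an optimal coupling is comparable to the total cycle rank of the links (Theorem 3.2). For $r=2$ it equals, up to $o(N)$, the expected minimum number of incidences whose removal makes all links acyclic (Theorem 3.3).

To construct the coupling, we rewire a set of incidences that breaks the links into small trees. We then show that the result has relative entropy $o(N)$ with respect to the ordinary model, and apply Marton's inequality [12]. Rewiring that preserves neighbourhood types is an idea from Bordenave and Caputo [5]. The entropy estimate uses exposure in random order, as in Radhakrishnan [14] and Linial and Luria [10].

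Section 2 contains the definitions and Section 3 the results. Section 4 introduces a decorated version of the model. Theorems 3.2, 3.3 and 3.1 are proved in Sections 5, 6 and 7, respectively.

## 2. Preliminaries

We write $(n)_r=n(n-1)\cdots(n-r+1)$, and "whp" means with probability tending to $1$. Shannon entropy and relative entropy are denoted by $\operatorname{Ent}$ and $\operatorname{KL}$.

### 2.1. Line graphs and incidence graphs

In $H(n,k,p)$, each $k$-subset of $[n]$ is a hyperedge independently with probability $p$. For a $k$-uniform hypergraph $H$ on $[n]$, the vertices of $G_r(H)$ are the $r$-subsets of $[n]$. The weight of a pair of them is the number of hyperedges containing both.

Let $H^{(r)}$ be the $\binom kr$-uniform hypergraph on the $r$-sets with hyperedges $\binom er$, $e\in E(H)$. Then $G_r(H)=G_1(H^{(r)})$.

The *incidence graph* $\mathcal I(J)$ of a hypergraph $J$ is the bipartite graph joining each hyperedge to its vertices. Its edges are called *incidences*.

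### 2.2. Distances

For weighted graphs with equally many vertices, put
$$d_{\rm edit}(G,G')=\min_\phi\sum_{\{x,y\}}|w(x,y)-w'(\phi x,\phi y)|,$$
where $\phi$ ranges over bijections of the vertex sets.

For $K$-uniform hypergraphs $J,J'$ with equally many vertices, pad the hyperedge sides of $\mathcal I(J)$ and $\mathcal I(J')$ with isolated nodes. Let $\operatorname{dist}(J,J')$ be half the least size of the symmetric difference of their edge sets, over all identifications of the vertex sides and of the hyperedge sides. Thus moving one incidence costs at most $1$. Each incidence belongs to $K-1$ pairs of its hyperedge, so
$$d_{\rm edit}(G_1(J),G_1(J'))\le 2(K-1)\operatorname{dist}(J,J').\tag{1}$$

A colouring of the vertices of $G$ with $j$ colours gives a law for the coloured $R$-ball around a uniform vertex. Let $\operatorname{lg}_{R,j}(G,G')$ be the Hausdorff distance, in total variation, between the sets of laws obtained in this way from $G$ and from $G'$. These distances define the local-global topology.

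### 2.3. Links

For $v\in[n]$, the *link* $L_v$ is the subgraph of $\mathcal I(H^{(r)})$ induced by the $r$-sets and hyperedges that contain $v$. The *link graph* $L$ is the disjoint union of $L_1,\dots,L_n$. Each incidence gives $r$ edges of $L$. For a set $F$ of incidences, $L_F$ is obtained by deleting all edges that come from $F$. Define
$$\tau(H)=\min\{|F| : L_F\text{ is a forest}\}.$$

The *cycle rank* $b(\cdot)$ of a graph is the number of edges, minus the number of nodes, plus the number of components. We write $\operatorname{cyc}(\cdot)$ for the largest number of node-disjoint cycles. Deleting an edge lowers $b$ by one if the edge lies on a cycle, and leaves it unchanged otherwise. Hence, for every $F$,
$$b(L)/r\le\tau(H)\le |F|+b(L_F).\tag{2}$$

## 3. Main results

**Assumption 1.** The integers $2\le r\le k-1$ and the number $\lambda>0$ are fixed. We put
$$N=\binom nr,\qquad K=\binom kr,\qquad m=\binom{k-1}{r-1},\qquad \lambda_*=\frac1{m-1}.$$
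We take $H_n\in H(n,k,p)$ and $H_n'\in H(N,K,p')$, where
$$\binom{n-r}{k-r}p=\binom{N-1}{K-1}p'=\lambda .$$

This assumption is in force throughout. Note that $km=rK$ and $\lambda_*>1/(K-1)$.

**Theorem 3.1.** *Under Assumption 1, let $G_n=G_r(H_n)$ and $G_n'=G_1(H_n')$.*

1. *If $\lambda\le\lambda_*$, there are couplings with $\mathbf E\,d_{\rm edit}(G_n,G_n')=o(N)$. Under them, $\operatorname{lg}_{R,j}(G_n,G_n')\to0$ in probability for all $R$ and $j$.*
2. *If $\lambda>\lambda_*$, there is $c_0>0$ such that, under any couplings, whp $d_{\rm edit}(G_n,G_n')\ge c_0N$ and $\operatorname{lg}_{1,2}(G_n,G_n')\ge c_0$.*

To measure the separation, define
$$\Delta_n=\frac1N\min\mathbf E\operatorname{dist}(H_n^{(r)},H_n'),$$
with the minimum taken over all couplings. Let $q$ be the smallest solution in $[0,1]$ of $q=\exp(-\lambda(1-q^{m-1}))$, and set
$$\beta(\lambda)=\frac{\lambda(m-1)}m(1-q^m)-(1-q).$$
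This function vanishes for $\lambda\le\lambda_*$ and is positive for $\lambda>\lambda_*$ (Lemma 4.2).

**Theorem 3.2.** *Under Assumption 1,*
$$\beta(\lambda)\le\liminf_{n\to\infty}\Delta_n\le\limsup_{n\to\infty}\Delta_n\le r\beta(\lambda).$$
*If $\lambda=(1+\varepsilon)\lambda_*$, then both $\liminf_n\Delta_n$ and $\limsup_n\Delta_n$ are*
$$\frac{2r}{3(m-1)^2}\,\varepsilon^3+O(\varepsilon^4)\qquad\text{as }\varepsilon\downarrow0 .$$

For $r=2$ we identify the distance at every density. Let $\Gamma(H)$ be obtained from $L$ by subdividing every edge with a midpoint, and then joining the two midpoints that come from the same incidence. Write $\operatorname{mat}(\cdot)$ for the size of a maximum matching.

**Theorem 3.3.** *Under Assumption 1 with $r=2$, the following limits exist, and*
$$\lim_{n\to\infty}\Delta_n=\lim_{n\to\infty}\frac{\mathbf E\,\tau(H_n)}N=2\lambda-\lim_{n\to\infty}\frac{\mathbf E\operatorname{mat}(\Gamma(H_n))}N .$$

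For $r\ge3$ and $\lambda>\lambda_*$ we do not prove that $\Delta_n$ converges.

Theorem 3.2 and (1) give the following comparison. It applies, for example, to the independence number, the maximum cut, the minimum bisection and the treewidth.

**Corollary 3.4.** *Under Assumption 1, let $f$ be an isomorphism invariant of weighted graphs that changes by at most $1$ when one weight changes by $1$. Then*
$$|\mathbf Ef(G_r(H_n))-\mathbf Ef(G_1(H'_n))|\le\big(2r(K-1)\beta(\lambda)+o(1)\big)N.$$
*In particular, the difference is $o(N)$ when $\lambda\le\lambda_*$.*

Taking $k=d+1$ and $r=d$ gives the Linial–Meshulam complex $Y_d(n,p)$.

**Corollary 3.5.** *Fix $d\ge2$ and $\lambda=(n-d)p>0$. View $Y_d(n,p)$ as a $(d+1)$-uniform hypergraph on its $(d-1)$-faces. It can be coupled at expected distance $o(n^d)$ with the ordinary random $(d+1)$-uniform hypergraph of the same order and expected degree if and only if $\lambda\le1/(d-1)$. For $d=2$ and $\lambda=1+\varepsilon$, we have $\lim_n\Delta_n=\frac43\varepsilon^3+O(\varepsilon^4)$ as $\varepsilon\downarrow 0$.*

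## 4. Decorated hypergraphs and their local structure

### 4.1. Configurations

Put $M=\lfloor\lambda N/K\rfloor$ and fix a finite set $\Xi$. We call the elements of $[N]$ *sites* and those of $[M]$ *hyperedges*. A *slot* is a pair $s=(i,A)$ with $i\in[M]$ and $A\in\binom{[k]}r$.

A *configuration* $\omega$ gives each hyperedge a *mark* in $\Xi$, and gives each slot $s=(i,A)$

- a site $x_s$;
- a *frame*, which is a bijection $\sigma_s:[r]\to A$;
- a *port* $\kappa_s$, so that the slots at each site $x$ have ports $1,\dots,\deg x$.

We regard $\omega$ as a bipartite multigraph in which $s$ joins $i$ to $x_s$ and carries the decoration $(A,\sigma_s,\kappa_s)$. Balls $B_R(\cdot)$ refer to this decorated graph. The link graph of $\omega$ has nodes $(x,j)\in[N]\times[r]$ and $(i,a)\in[M]\times[k]$. The slot $s$ joins $(x_s,j)$ to $(i,\sigma_s(j))$ for each $j\in[r]$.

We use two laws on configurations. Under both, the marks and the port numberings are uniform and independent.

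Under $Q$, the pairs $(x_s,\sigma_s)$ are independent and uniform.

Under $P$, we first choose independent uniform injections $e_1,\dots,e_M:[k]\to[n]$. Independently, we choose $\pi=(\pi_x)_{x\in[N]}$ uniformly among the $N!\,r!^N$ families of injections $[r]\to[n]$ with distinct images. Then $x_s$ and $\sigma_s$ are defined by
$$\pi_{x_s}=e_i\circ\sigma_s .$$
Thus $\pi$ identifies the sites with the $r$-sets and orders each $r$-set. Give the nodes of the link graph the *labels* $\ell(x,j)=\pi_x(j)$ and $\ell(i,a)=e_i(a)$. The nodes with label $v$ form the link $L_v$.

The expected number of repeated hyperedges under $P$ is $O(M^2/n^k)=o(N)$. Under $Q$, the expected number of repeated or degenerate hyperedges is $O(1)$. The numbers of hyperedges of $H_n$ and $H_n'$ differ from $M$ by $O(\sqrt N)$ in mean. So $P$ can be coupled with $H_n^{(r)}$, and $Q$ with $H_n'$, changing $o(N)$ hyperedges in expectation.

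One hyperedge affects $\operatorname{dist}$, $\tau$, $b(L)$, $\operatorname{cyc}(L)$ and $\operatorname{mat}(\Gamma)$ by $O(1)$. We may therefore use either version when estimating their expectations. Expectations involving configurations are under $P$.

### 4.2. An exploration process

Let $\mathbb T$ be the following decorated tree, rooted at a site. Each site has a Poisson$(\lambda)$ number of child hyperedges. Each of these is attached through a uniformly chosen slot, and its other $K-1$ slots lead to new sites. Marks, frames and port numberings are uniform and independent. Write $\mathbb T_R$ for the $R$-ball at the root.

To *explore* an $r$-set is to reveal its ordering, its ports, and all the maps $e_i$ whose image contains it, with their marks. We need the following version of the local limit theorem of [2] with several roots.

**Lemma 4.1.** *Fix $R$, $j$ and an $r$-set $S_0$.*

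*(a) The ball $B_R(S_0)$ converges in total variation to $\mathbb T_R$, and every moment of its size is bounded in $n$.*

*(b) Condition on the outcome $\mathcal E$ of exploring all sites of $B_R(S_0)$. Let $S_1,\dots,S_j$ be distinct $r$-sets, each containing a vertex of $[n]$ not seen in $\mathcal E$. Then whp the balls $B_R(S_0),\dots,B_R(S_j)$ are disjoint. The balls at $S_1,\dots,S_j$ and the orderings of these sets converge jointly, in total variation, to independent copies of $\mathbb T_R$ and independent uniform orderings. The errors are uniform in $S_1,\dots,S_j$ and in outcomes $\mathcal E$ of bounded size.*

*Proof.* At each stage the unrevealed $e_i$ are independent and uniform among the injections whose image contains no explored $r$-set. Suppose boundedly many vertices have been seen, counting those of the roots. The number of new hyperedges at the next $r$-set $S$ is then $\mathrm{Bin}(M-O(1),(1+o(1))K/N)$, which tends to Poisson$(\lambda)$.

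Whp each new hyperedge consists of $S$ and $k-r$ unseen vertices, and these vertices are different for different hyperedges. In that case all its other $r$-subsets are new. Given this, the position of $S$ in $e_i$ is uniform and independent of the ordering of $S$. The new $r$-sets have independent uniform orderings, so the decorations have the required law. This proves the convergence and disjointness statements.

Until $N/(2K)$ sets have been explored, the number of new hyperedges at each step is dominated by $\mathrm{Bin}(M,2K/N)$. Also $|B_R(S_0)|\le N+M$. So the size of the ball is dominated by a constant multiple of the size of the first $R$ generations of a branching process with this law. This gives the moment bounds. ∎

The same exploration applies to $H_n^{(r)}$ and $H_n'$. Using two roots, it shows that the empirical law of their $R$-balls converges in probability. By size-biasing, the limit seen from a uniform hyperedge consists of $K$ independent copies of $\mathbb T$ attached to its slots, up to port numbers.

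**Lemma 4.2.** *We have $\mathbf E\operatorname{cyc}(L)=o(N)$ and $\mathbf E\,b(L)=(r\beta(\lambda)+o(1))N$. Moreover, $\beta(\lambda)=0$ for $\lambda\le\lambda_*$ and $\beta(\lambda)>0$ otherwise. For $\lambda=(1+\varepsilon)\lambda_*$ and $\varepsilon\downarrow0$,*
$$1-q=\frac{2\varepsilon}{m-1}+O(\varepsilon^2),\qquad \beta(\lambda)=\frac{2\varepsilon^3}{3(m-1)^2}+O(\varepsilon^4).$$

*Proof.* A cycle of $L$ is also a cycle of the incidence graph. By Lemma 4.1, for fixed $h$ the expected number of nodes on cycles of length at most $h$ is $o(N)$. There are $O(N/h)$ disjoint longer cycles. This proves the first statement.

Call a component of $L$ large if it has more than $h$ nodes. There are $O(N/h)$ large components, and the others contribute $o(N)$ to $\mathbf E\,b(L)$. In $\mathbb T$, the link component of a root node is a branching process with Poisson$(\lambda)$ blocks of $m-1$ children. Its extinction probability is $q$.

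Let $n\to\infty$ and then $h\to\infty$. The expected proportion of the $rN$ site nodes lying in large components tends to $1-q$. For the $kM\sim r\lambda N/m$ hyperedge nodes, it tends to $1-q^m$. Each hyperedge node carries $m$ edges. Subtracting nodes from edges gives the formula for $\mathbf E\,b(L)$.

If $\lambda\le\lambda_*$, then $q=1$ and $\beta=0$. If $\lambda>\lambda_*$, then $q<1$, and implicit differentiation gives
$$q'\,(1-\lambda(m-1)q^{m-1})=-q(1-q^{m-1}).$$
Hence
$$\beta'(\lambda)=\frac{q^m-1+m(1-q)}m>0 .$$
Expanding the equation for $q$ to second order at $1$ gives the stated expansion of $1-q$. Then $\beta'=2\varepsilon^2/(m-1)+O(\varepsilon^3)$, and we integrate from $\lambda_*$. ∎

## 5. The distance between the two models

A *local rule* selects a set $F$ of slots, deciding whether $s\in F$ from the port $\kappa_s$ and the isomorphism class of the rooted decorated ball $B_R(x_s)$. The radius $R$, the mark set $\Xi$ and the decision function do not depend on $n$.

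Theorem 3.2 rests on two propositions.

**Proposition 5.1 (Upper bound).** *For every local rule $F$,*
$$\limsup_{n\to\infty}\Delta_n\le\limsup_{n\to\infty}\frac{\mathbf E\,[\,|F|+b(L_F)\,]}N .$$

**Proposition 5.2 (Lower bound).** *We have $\Delta_n\ge\mathbf E\,\tau(H_n)/N-o(1)$.*

*Proof of Theorem 3.2.* Proposition 5.1 with $F=\emptyset$ and Lemma 4.2 give the upper bound $r\beta$. Proposition 5.2 and (2) give the lower bound $\beta$. It remains to improve the lower bound to $r\beta-O(\varepsilon^4)$ near $\lambda_*$.

Let $X$ count the incidences having at least two link edges on cycles of $L$. If $L_F$ is a forest, then at least $b(L)$ of the deleted edges lie on cycles of $L$. Hence
$$\tau\ge b(L)-(r-1)X .$$

Let $\psi$ be the probability that two given nodes of the root of $\mathbb T$ both lie in infinite link components. Next, take a hyperedge, attach independent copies of $\mathbb T$ to all its slots except one slot $A$, and fix distinct $a,a'\in A$. Let $\chi$ be the probability that its nodes $a$ and $a'$ both lie in infinite link components.

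If the neighbourhood of an incidence is a tree, any link cycle through it must leave that neighbourhood on both sides. In the limit the two sides are independent. Letting the radius grow, we obtain
$$\limsup_n\mathbf EX/N\le\lambda\binom r2\psi\chi .$$

Put $m'=\binom{k-2}{r-2}<m$. Among the slots other than $A$, exactly $m-1$ contain $a$, and $m'-1$ contain both $a$ and $a'$. Two infinite paths leave either through the same child or through different children. Therefore
$$\chi\le(m'-1)\psi+(m-1)^2(1-q)^2,\qquad \psi\le\lambda\chi+\lambda^2(m-1)^2(1-q)^2 .$$
For small $\varepsilon$, the number $\lambda(m'-1)$ is less than $1$ and bounded away from it. Thus $\psi,\chi=O(\varepsilon^2)$ and $\limsup_n\mathbf EX/N=O(\varepsilon^4)$. Proposition 5.2 and Lemma 4.2 complete the proof. ∎

### 5.1. The upper bound

We use the following transportation inequality.

**Fact 1** (Marton [12]). *Let $\Omega$ be finite, let $\nu$ be a product probability measure on $\Omega^u$, and let $\mu$ be any probability measure on $\Omega^u$. There is a coupling of $\mu$ and $\nu$ whose expected Hamming distance is at most $\sqrt{u\operatorname{KL}(\mu\|\nu)/2}$.*

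For a site or hyperedge $y$, let $\gamma_R(y)$ be the isomorphism class of the decorated $R$-ball around a lift of $y$ in the universal cover of $\omega$. Call a local rule *admissible* if there are $R$ and $h$ such that:

- whether $s\in F$ depends only on $(\gamma_R(x_s),\kappa_s)$;
- for every configuration, $L_F$ is a forest whose components have diameter at most $2h$.

**Lemma 5.3.** *For every local rule $F$ and every $\eta>0$, there is an admissible rule $F'$, with a larger mark set, such that*
$$\mathbf E|F'|\le\mathbf E[\,|F|+b(L_F)\,]+\eta N+o(N).$$

*Proof.* Use an additional coordinate of the marks to select each hyperedge independently with a small probability $\delta$. Call the nodes of the selected hyperedges *seeds*.

In $L_F$, retain all edges of the components that are trees with at most $h$ nodes. In the other components, each non-seed node within distance $h$ of a seed retains the first of its edges that leads closer to the set of seeds. Here edges are ordered by port at a site and by $A$ at a hyperedge. A node of these components with no seed within distance $h$ is an *orphan*.

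The retained edges form a forest with components of diameter at most $2h$. Its number of components exceeds that of $L_F$ by at most the number of seeds and orphans. So the number of edges of $L_F$ not retained is at most
$$b(L_F)+\#\text{seeds}+\#\text{orphans}.$$

The expected number of seeds is $\delta kM$. Components with at most $h$ nodes that contain a cycle have $o(N)$ nodes in expectation. In a component with more than $h$ nodes, every node is within distance $h$ of at least $h/m$ hyperedge nodes, which belong to distinct hyperedges. It is therefore an orphan with probability at most $(1-\delta)^{h/m}$. Choose $\delta$ and then $h$ so that seeds and orphans together number at most $\eta N+o(N)$ in expectation.

Add to $F$ every slot with an edge that was not retained. This gives a local rule $F_1$, of radius $R$ say. Apply $F_1$ in the universal cover and project the selected slots to $\omega$, obtaining $F'$. The two rules agree at sites whose $R$-ball is a tree, so $\mathbf E|F'\triangle F_1|=o(N)$.

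Finally, $L_{F'}$ is covered by a forest with components of diameter at most $2h$. Non-backtracking walks lift to the cover, so $L_{F'}$ is itself such a forest. ∎

From now on, fix an admissible rule $F$. We may assume that $R$ is odd. Call $\gamma(x)=\gamma_R(x)$ the *type* of the site $x$.

An *item* is a site or a slot in $F$, and $\mathcal Z$ is the set of items. Every item $z$ has a *kind* $\alpha(z)$ and an ordered $r$-tuple of nodes:

- a site $x$ has kind $\gamma(x)$ and nodes $(x,1),\dots,(x,r)$;
- a slot $s=(i,A)\in F$ has kind $(\gamma(x_s),\kappa_s)$ and nodes $(i,\sigma_s(1)),\dots,(i,\sigma_s(r))$.

Let $N_\alpha$ be the number of items of kind $\alpha$. A *rewiring* permutes the sites $x_s$ among the slots of $F$ of each kind, keeping all marks, frames and ports.

**Lemma 5.4.** *A rewiring preserves the type of every site. Hence it preserves $F$, $L_F$, and the kind and nodes of every item.*

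*Proof.* The edges at any site or hyperedge $y$ have distinct decorations. So knowing $\gamma_{j+1}(y)$ is equivalent to knowing the mark of $y$, if it has one, and the decoration of each edge $yy'$ together with $\gamma_j(y')$.

We show by induction on $j\le R$ that $\gamma_j$ is unchanged everywhere. At a hyperedge, each neighbour is replaced by a site with the same original $\gamma_R$. At a site, the slot at a given port is replaced by a slot of the same kind. The new slot has the same decoration, and its hyperedge has the same original $\gamma_{R-1}$. In both cases the induction step follows. ∎

Rewiring thus partitions the configurations into classes. Slots of the same kind have distinct sites, so a class has $\prod_\alpha N_\alpha!$ elements, where the product is over kinds of slots. Let $Y$ be the class of $\omega\sim P$, and let $P'$ be the law of a uniform element of $Y$.

**Lemma 5.5.** *We have $\operatorname{KL}(P'\|Q)=o(N)$.*

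*Proof of Proposition 5.1.* Suppose first that $F$ is admissible. Passing from $P$ to $P'$ moves at most $|F|$ incidences. Under $Q$, the vector $(x_s)$ has a product law on $[N]^{KM}$, and relative entropy does not increase under projection. By Lemma 5.5 and Fact 1, passing from $P'$ to $Q$ moves $o(N)$ incidences in expectation. Hence $\Delta_n\le\mathbf E|F|/N+o(1)$. The general case follows from Lemma 5.3. ∎

### 5.2. The entropy estimate

It remains to prove Lemma 5.5. Let $\mathcal C$ be the set of components of $L_F$. The label $\ell$ is constant on each $c\in\mathcal C$, and we write $\ell(c)$ for its value.

The *position* $\ell(z)\in[n]^r$ of an item is the tuple of labels of its nodes. Its entries are distinct, so the nodes of an item lie in $r$ distinct components. A slot $s\in F$ has the same position as the site $x_s$. In particular, items of the same kind have distinct positions. Put
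$$\Lambda_\alpha=\{\ell(z):\alpha(z)=\alpha\},\qquad\Lambda=(\Lambda_\alpha)_\alpha,\qquad\rho_\alpha=\mathbf EN_\alpha/n^r .$$

**Lemma 5.6.** *We have*
$$\operatorname{Ent}(\ell\mid Y,\Lambda)\le\mathbf E\Big[|\mathcal C|\log n+\sum_{z\in\mathcal Z}(\log\rho_{\alpha(z)}-1)\Big]+o(N).$$

*Proof of Lemma 5.5.* The factor $w=|\Xi|^{-M}/\prod_x(\deg x)!$ is constant on each class. Let $Z(Y)$ be the number of pairs $(\pi,e)$ that give a configuration in $Y$ when combined with the marks and ports of $Y$. Since $Nr!=(n)_r$,
$$P(Y)=\frac{w\,Z(Y)}{N!\,r!^N\,(n)_k^M},\qquad Q(Y)=\frac{w}{(n)_r^{KM}}\prod_{\text{kinds of slots}}N_\alpha! .$$
The labelling $\ell$ is the same datum as $(\pi,e)$. Given $Y$, it is uniform over these $Z(Y)$ possibilities, so $\mathbf E\log Z(Y)=\operatorname{Ent}(\ell\mid Y)$.

For a kind of slot we have $\Lambda_{(\gamma,\kappa)}=\Lambda_\gamma$. So $\Lambda$ is specified by an ordering and a type for each $r$-set. Given $Y$, it takes at most $r!^NN!/\prod_\gamma N_\gamma!$ values. Both $P'$ and $Q$ are uniform on each class, and therefore
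$$\operatorname{KL}(P'\|Q)=\mathbf E\log\frac{P(Y)}{Q(Y)}\le\operatorname{Ent}(\ell\mid Y,\Lambda)-\mathbf E\sum_\alpha\log N_\alpha!+(rK-k)M\log n+o(N).\tag{3}$$
The sum in (3) runs over all kinds.

By the inequality $\log u!\ge u\log u-u$ and convexity,
$$\mathbf E\sum_\alpha\log N_\alpha!\ge\mathbf E\sum_{z\in\mathcal Z}(r\log n+\log\rho_{\alpha(z)}-1).\tag{4}$$
Since $L_F$ is a forest,
$$|\mathcal C|=rN+kM-r(KM-|F|)=r|\mathcal Z|-(rK-k)M.\tag{5}$$
Substitute (4), (5) and Lemma 5.6 into (3). Everything cancels except the term $o(N)$. ∎

*Proof of Lemma 5.6.* **Step 1: exposure in random order.** Give the components independent uniform times $t_c\in[0,1]$, and reveal their labels in increasing order of time. An item $z$ is *completed* at the largest time $t_z$ of its $r$ components. Let $I(c)$ be the set of items completed at time $t_c$. For $z\in I(c)$ and $v\in[n]$, let $\ell^v(z)$ be the tuple $\ell(z)$ with the entry $\ell(c)$ replaced by $v$.

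Call $v$ *available* for $c$ if, for every $z\in I(c)$:

- the tuple $\ell^v(z)$ belongs to $\Lambda_{\alpha(z)}$;
- the unique item of kind $\alpha(z)$ in that position, its *owner*, was not completed strictly before $t_c$.

The set of available labels is determined by $Y$, $\Lambda$, the times and the earlier labels, and it contains $\ell(c)$. If $D_c$ is its size, the chain rule gives
$$\operatorname{Ent}(\ell\mid Y,\Lambda)\le\mathbf E\sum_c\log D_c.$$

Put
$$\Pi_c=\prod_{z\in I(c)}\rho_{\alpha(z)}(1-t_c^r),\qquad X_c=\frac{D_c}{n\Pi_c}.$$
The sets $I(c)$ partition $\mathcal Z$. Given the configuration, each $t_z^r$ is uniform on $[0,1]$, so $\log(1-t_z^r)$ has mean $-1$. It therefore suffices to prove that
$$\mathbf E\sum_c\log X_c\le o(N).\tag{6}$$

**Step 2: typical components.** Fix an $r$-set $S_0$. Let $c$ be a component containing a node of $S_0$ or of an adjacent hyperedge. We show that $X_c\to1$ in probability.

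Explore $B_{R'}(S_0)$, with $R'$ large in terms of $R$ and $h$. This determines $c$ and the items with a node in $c$, together with their kinds, positions and components. Condition on this exploration and on the times of these components. Then $I(c)$ and $\Pi_c$ are determined.

We may assume that the explored ball is a tree. Regard a slot $s$ as sitting at $x_s$, and a site as sitting at itself. The items of $I(c)$ then sit at distinct sites. Otherwise a path in $c$, which uses no slot of $F$, would form a cycle with one or two slots of $F$. So the positions of these items are orderings of distinct $r$-sets, all containing $\ell(c)$.

Let $v\ne v'$ be vertices not seen in the exploration. The tuples $\ell^v(z)$ and $\ell^{v'}(z)$, for $z\in I(c)$, are orderings of $2|I(c)|$ distinct $r$-sets, each containing an unseen vertex. Membership of such a tuple in $\Lambda_{\alpha(z)}$ prescribes the ordering and the type of its $r$-set. By Lemma 4.1, these events are asymptotically independent, with probabilities $\rho_{\alpha(z)}+o(1)$.

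The same lemma shows that the balls involved are whp disjoint. In that case the components of the owners are distinct from each other and from those whose times were conditioned on. Each owner is then completed before $t_c$ with probability $t_c^r$, independently of the others.

Averaging over $v$ and $v'$, the first two conditional moments of $D_c/n$ are $\Pi_c+o(1)$ and $\Pi_c^2+o(1)$. The explored ball is tight, and $\rho_\gamma\to\mathbf P(\mathbb T_R\cong\gamma)/r!$. So $\Pi_c$ is bounded away from zero in probability, and $X_c\to1$ in probability.

Fix $\eta>0$, and call an item *bad* if it belongs to $I(c)$ for some $c$ with $X_c>1+\eta$. By what we have shown, the symmetry among $r$-sets and the moment bound for degrees, the expected number of bad items is $o(N)$.

**Step 3: the remaining components.** Let
$$g(z)=-\log\rho_{\alpha(z)}-\log(1-t_z^r)\ge0 .$$
We claim that $\mathbf E\sum_zg(z)^2=O(N)$.

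Since $R$ is odd, all ports in a type with $u$ nodes are at most $u$. So there are at most $e^{c_1u^2}$ types with at most $u$ nodes, for a constant $c_1$. Write $P_\gamma=\mathbf P(\gamma(S_0)=\gamma)=\rho_\gamma n^r/N$. Then
$$\mathbf P\big(P_{\gamma(S_0)}<e^{-2c_1u^2}\big)\le\mathbf P(|\gamma(S_0)|>u)+e^{-c_1u^2}.$$
The size $|\gamma(S_0)|$ is at most $(R+1)|B_R(S_0)|^R$, so all its moments are bounded. Hence the same holds for $-\log\rho_{\gamma(S_0)}$. At most $1+\deg S_0$ items sit at $S_0$, and all of them have $\rho_{\alpha(z)}=\rho_{\gamma(S_0)}$. Finally, $-\log(1-t_z^r)$ is a standard exponential variable. This proves the claim.

Since $D_c\le n$, we have $\log X_c\le\sum_{z\in I(c)}g(z)$. By the Cauchy–Schwarz inequality,
$$\mathbf E\sum_c\log X_c\le\eta\,\mathbf E|\mathcal C|+(\mathbf E\,\#\{\text{bad items}\})^{1/2}\Big(\mathbf E\sum_zg(z)^2\Big)^{1/2}\le\eta(rN+kM)+o(N).$$
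As $\eta$ is arbitrary, (6) follows. ∎

### 5.3. The lower bound

For a hypergraph $J$ and a vertex set $U$, define the *excess*
$$\operatorname{ex}_J(U)=\sum_{e\in E(J)}(|e\cap U|-1)_+-|U| .$$
The following sparseness property is standard.

**Lemma 5.7.** *For every $\eta>0$ there is $\delta>0$ such that whp $\operatorname{ex}_{H_n'}(U)\le\eta|U|$ for all $U$ with $|U|\le\delta N$.*

*Proof.* Let $|U|=u\ge1$ and $y=u/N$. The expected number of hyperedges meeting $U$ in $j\ge2$ vertices is $O(uy^{j-1})$. By independence, there is a constant $c_2$ with
$$\mathbf E\,y^{-(\operatorname{ex}(U)+u)}\le e^{c_2u}.$$
Thus $\mathbf P(\operatorname{ex}(U)>\eta u)\le e^{c_2u}y^{(1+\eta)u}$. There are at most $(e/y)^u$ sets of size $u$. The failure probability is therefore at most
$$\sum_{1\le u\le\delta N}\big(e^{c_2+1}(u/N)^\eta\big)^u,$$
which is $o(1)$ for small $\delta$. ∎

*Proof of Proposition 5.2.* Take any coupling, and an identification of the incidence graphs that attains $\operatorname{dist}$. Let $F$ be the set of incidences of $H_n^{(r)}$ that are absent from $H_n'$. Both hypergraphs have $\lambda N$ incidences in expectation, so $\mathbf E|F|=\mathbf E\operatorname{dist}(H_n^{(r)},H'_n)$.

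Each component $c$ of $L_F$ is a connected subgraph of $\mathcal I(H_n')$. Its set $U_c$ of sites has size at most $\binom{n-1}{r-1}=o(N)$. On the event of Lemma 5.7,
$$b(c)\le\operatorname{ex}_{H_n'}(U_c)+1\le\eta|U_c|+1 .$$
Summing over the components that contain a cycle gives $b(L_F)\le\eta rN+\operatorname{cyc}(L)$.

The exceptional event contributes $o(N)$ to $\mathbf E\,b(L_F)$, because $b(L_F)\le rK|E(H_n)|$. By Lemma 4.2, and since $\eta$ is arbitrary, $\mathbf E\,b(L_F)=o(N)$ uniformly over couplings. Now apply (2). ∎

## 6. The exact distance for $2$-set line graphs

In this section $r=2$. The graph $\Gamma$ is an instance of the classical reduction of parity problems in transversal matroids to graph matching; see [16]. We approximate its maximum matching by local improvements, following Nguyen and Onak [13] and Elek and Lippner [7].

**Fact 2** (Berge [3], Hopcroft and Karp [9]). *After a matching is augmented along a shortest augmenting path, no shorter augmenting path exists, and every augmenting path of the same length is vertex-disjoint from the one used. A matching that is $j$ edges short of maximum has $j$ vertex-disjoint augmenting paths.*

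**Lemma 6.1.** *For every $\eta>0$ there is a matching $\mathcal M$ of $\Gamma$ with*
$$\mathbf E|\mathcal M|\ge\mathbf E\operatorname{mat}(\Gamma)-\eta N,$$
*in which each edge is decided by a decorated ball of bounded radius. The radius, the finite mark set and the decision do not depend on $n$.*

*Proof.* Fix $t\ge1$. Call a hyperedge *good* if no other hyperedge within distance $10t$ has the same mark. Delete from $\Gamma$ the midpoints belonging to hyperedges that are not good.

Start with the empty matching and run phases $j=0,\dots,t$. In phase $j$, go through the marks in order. At each good hyperedge with the current mark, augment along paths of length $2j+1$ through its midpoints until none remains. The decorations order these paths canonically. Hyperedges treated simultaneously are too far apart to interfere, so the procedure is local.

Every edge of $\Gamma$ contains a midpoint. By Fact 2, no augmenting path of length at most $2j+1$ remains after phase $j$. The final matching is therefore within $O(N/t)$ of maximum in the reduced graph. For fixed $t$, the expected number of deleted midpoints is $O(N/|\Xi|)$, by Lemma 4.1. Choose $t$ and then $\Xi$ large. ∎

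*Proof of Theorem 3.3.* Suppose that $L_F$ is a forest, and root each of its trees. Match the midpoint of each remaining edge to its end farther from the root. Match the two midpoints of each slot in $F$ to each other. This gives
$$\operatorname{mat}(\Gamma)\ge2KM-\tau .\tag{7}$$

Conversely, given a matching $\mathcal M$, let $F$ consist of the slots whose two midpoints are not both matched to nodes of $L$. Every edge of $\Gamma$ meets the midpoints of exactly one slot. A slot in $F$ accounts for at most one edge of $\mathcal M$, and any other slot for two. Hence $|F|\le2KM-|\mathcal M|$.

The matching assigns the edges of $L_F$ injectively to their ends. So each component of $L_F$ has at most one cycle, and $b(L_F)\le\operatorname{cyc}(L)$.

Apply this to the matching of Lemma 6.1. Then $F$ is a local rule, and $\mathbf E|F|/N$ converges to some $f_\eta$ by Lemma 4.1. Combining (7), Propositions 5.1 and 5.2, and Lemma 4.2, we obtain
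$$f_\eta-\eta-o(1)\le\frac{2KM-\mathbf E\operatorname{mat}(\Gamma)}N\le\frac{\mathbf E\,\tau}N\le\Delta_n+o(1)\le f_\eta+o(1).$$
Since $\eta$ is arbitrary, the three middle sequences converge to a common limit. Finally, $KM/N\to\lambda$. ∎

## 7. The threshold for line graphs

*Proof of Theorem 3.1.* In this proof, balls are taken in the line graphs. By Lemma 4.1 and the remark after it, for both $G_n$ and $G_n'$ the average
$$\frac1N\sum_x|B_R(x)|\,\mathbf 1\{|B_R(x)|>D\}\tag{8}$$
converges in probability to a constant, and this constant tends to $0$ as $D\to\infty$.

A set of edits changes only the $R$-balls that contain an end of an edited pair. Colourings can be transported along an optimal bijection. So for all $R$, $j$ and $\eta>0$ there is $\eta'>0$ such that, under any coupling, whp
$$d_{\rm edit}(G_n,G_n')\le\eta'N\quad\Longrightarrow\quad\operatorname{lg}_{R,j}(G_n,G_n')\le\eta .\tag{9}$$
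Part 1 follows from Theorem 3.2, (1) and (9).

For part 2, let $\lambda>\lambda_*$ and write $\beta=\beta(\lambda)>0$. We first find a small set of large excess in $H_n^{(r)}$. Fix $W\subset[n]$ of size $\lfloor\delta n\rfloor$. For $v\in W$, obtain $L_v'$ from $L_v$ by deleting the $r$-sets and hyperedges that contain another vertex of $W$. The graphs $L_v'$ are independent, identically distributed and disjoint subgraphs of $\mathcal I(H_n^{(r)})$.

The expected number of edges deleted from $L_v$ is at most $k\lambda\delta\binom{n-1}{r-1}$. By Lemma 4.2 and symmetry,
$$\mathbf E[b(L_v')-\operatorname{cyc}(L_v')]\ge(\beta-k\lambda\delta-o(1))\binom{n-1}{r-1}.$$
The second moment of this variable is $O\big(\binom{n-1}{r-1}^2\big)$.

Let $U$ consist of the $r$-sets in those components of the graphs $L_v'$ that contain a cycle. Each such component $c$ contributes at least $b(c)-1$ to the excess of $U$. Put $y=r\delta$. For small $\delta$, Chebyshev's inequality gives, whp,
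$$|U|\le yN,\qquad\operatorname{ex}_{H_n^{(r)}}(U)\ge\beta yN/2 .\tag{10}$$
On the other hand, for small $\delta$, Lemma 5.7 gives, whp,
$$\operatorname{ex}_{H_n'}(U')\le\beta yN/4\qquad\text{whenever }|U'|\le2yN.\tag{11}$$

Next we read the excess off the two-coloured line graph. Let $U$ now be any vertex set in either graph. For $x\in U$, put
$$f(x)=\sum_C\frac{|C|}{|C|+1}-1,$$
where $C$ ranges over the components of the graph induced on the neighbours of $x$ in $U$. Put $f(x)=0$ for $x\notin U$. Then $f(x)$ depends only on the coloured ball $B_1(x)$, and $|f(x)|\le|B_1(x)|$.

If $x\in U$ lies on no cycle of length at most $6$ in the incidence graph, these components are exactly the nonempty sets $(e\cap U)\setminus\{x\}$ with $e\ni x$. Consequently
$$\frac1N\sum_xf(x)-\frac1N\operatorname{ex}(U)\to0$$
in probability, uniformly in $U$.

Compare the colouring of $G_n$ given by (10) with any colouring $U'$ of $G_n'$. If $|U'|>2yN$, the laws of the colour of the root differ by at least $y$. Otherwise, by (10) and (11), the averages of $f$ differ by at least $\beta y/4-o(1)$. By (8), for a large fixed $D$, the averages of $f(x)\mathbf 1\{|B_1(x)|\le D\}$ then differ whp by at least $\beta y/8$. Hence whp
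$$\operatorname{lg}_{1,2}(G_n,G_n')\ge\min\{y,\ \beta y/(16D)\}.$$
Every event used concerns only one of the two graphs, so this holds under any coupling. The lower bound on $d_{\rm edit}$ follows from (9). ∎
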